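# Tight Exponents for the Integrality Gap of the Clique LP in Nearly Perfect Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

By Lovász's characterization of perfect graphs, if every induced subgraph $H$ of a graph satisfies $|V(H)|\le\alpha(H)\omega(H)$, then the LP with clique constraints solves Maximum Weight Independent Set exactly. We show that when this inequality is relaxed by a factor $1+\epsilon$, for any fixed $\epsilon>0$, the worst integrality gap on $n$ vertices becomes $(\log n)^{2-o(1)}$. It becomes $(\log n)^{1-o(1)}$ if instead every induced subgraph has $\chi\le(1+\epsilon)\omega$, or if every induced subgraph has unweighted gap at most $1+\epsilon$. The lower bounds come from graphs of fractional chromatic number $(\log n)^{1-o(1)}$ in which every induced subgraph can be made bipartite by deleting an $\epsilon$ fraction of its vertices. On graphs with the latter property the LP nearly determines the unweighted optimum. We prove that for any fixed $\eta>0$, no polynomial-time algorithm estimates their weighted optimum within $(\log n)^{1-\eta}$, unless NP has randomized quasi-polynomial time algorithms.

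*Keywords:* Perfect graphs, fractional coloring, Hall ratio, maximum weight independent set, integrality gap.

## 1 Introduction

An instance of Maximum Weight Independent Set (MWIS) consists of a graph $G$ and weights $w:V(G)\to\mathbb R_{\ge0}$. We write $\alpha(G,w)$ for the largest weight of an independent set, and $\alpha(G)$ when all weights are one. The clique number, chromatic number and fractional chromatic number are $\omega$, $\chi$ and $\chi_f$. By duality, $\chi_f(G)=\max_w w(V(G))/\alpha(G,w)$. Logarithms written $\log$ have base two.

Let $\mathsf{LP}(G,w)$ be the value of the following relaxation.

$$\text{(LP)}\quad \max \sum_{v} w(v)x_v\qquad \text{s.t.}\quad x\ge 0,\quad \sum_{v\in C}x_v\le 1\ \text{ for all cliques } C.$$

Put $\mathsf{gap}(G)=\max_w \mathsf{LP}(G,w)/\alpha(G,w)$. The gap equals one exactly for perfect graphs [4], and perfection can be tested without weights. Indeed, for $\epsilon=0$ each of the following conditions, required of all induced subgraphs $H$ of $G$, is equivalent to perfection [9,10].

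$$\text{(A)}\ \ |V(H)|\le(1+\epsilon)\alpha(H)\omega(H)\qquad \text{(B)}\ \ \chi(H)\le(1+\epsilon)\omega(H)\qquad \text{(C)}\ \ \mathsf{LP}(H,\mathbf 1)\le(1+\epsilon)\alpha(H)$$

This leads to the question studied here:

*How large can the gap of (LP) be when these conditions hold with a small $\epsilon>0$?*

We determine the exponent in all three cases. It does not depend on $\epsilon$.

**Theorem 1.1** *Fix $\epsilon>0$. The maximum of $\mathsf{gap}(G)$ over graphs with at most $n$ vertices is*

- *$(\log n)^{2-o(1)}$, if all induced subgraphs must satisfy (A);*
- *$(\log n)^{1-o(1)}$, if all induced subgraphs must satisfy (B);*
- *$(\log n)^{1-o(1)}$, if all induced subgraphs must satisfy (C).*

*The upper bounds are $O(\log^2 n)$, $O(\log n)$ and $O(\log n)$, and the lower bounds are smaller by a factor $2^{O(\sqrt{\log\log n})}$.*

Call $G$ *$\epsilon$-bipartite* if every $S\subseteq V(G)$ has a subset $Z$ with $|Z|\le\epsilon|S|$ such that $G[S\setminus Z]$ is bipartite. For $\epsilon\le1/4$ such a graph is triangle-free. All three lower bounds come from the next theorem.

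**Theorem 1.2** *For all $n\ge4$ and $0<\epsilon\le1/4$ there is an $\epsilon$-bipartite graph $G$ with at most $n$ vertices and*
$$\chi_f(G)\ \ge\ \frac{\epsilon^2\log n}{2^{O(\sqrt{\log\log n})}},$$
*where the implied constant is absolute.*

On $\epsilon$-bipartite graphs, stronger relaxations cannot do much better than (LP).

**Theorem 1.3** *Fix $0<\epsilon\le1/4$ and $0<\eta<1$. The following hold on $n$-vertex $\epsilon$-bipartite graphs.*

- *(LP) has polynomial size. It estimates $\alpha(G)$ within a factor $1+3\epsilon$ and $\alpha(G,w)$ within a factor $O(\log n)$.*
- *Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}\,n})$, no polynomial-time algorithm estimates $\alpha(G,w)$ within a factor $(\log n)^{1-\eta}$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, none estimates it within a constant factor.*

The parameter $\mathsf{gap}(G)$ is the imperfection ratio of Gerke and McDiarmid [6]. Chalermsook and Vaz [2] showed, algorithmically, that the largest gap in a class equals the largest ratio $\chi_f/\omega$, provided the class is closed under replacing vertices by cliques. For perfect graphs this closure is Lovász's replication lemma [10]. Case (B) shows that for a hereditary class without the closure, the equality can fail by an almost logarithmic factor, even when $\chi/\omega\le1+\epsilon$. Chalermsook and Walczak [3] relate inequalities of type (A) to the unweighted gap. Cases (A) and (C) measure the loss in passing from such unweighted statements to weighted ones.

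The closest earlier work concerns the *Hall ratio* $\rho(G)=\max_{H\subseteq G}|V(H)|/\alpha(H)$, which satisfies $\rho\le\chi_f\le O(\rho\log n)$. Blumenthal et al. [1] proved that $\chi_f/\rho$ is unbounded. Dvořák, Ossona de Mendez and Wu [5] obtained $\chi_f=\Omega(\log\log n)$ with $\rho\le18$. Steiner [13] obtained $\chi_f=\Omega(\log\log n/\log\log\log n)$ with $\rho\le4+\epsilon$, and $\chi_f=\Omega(\log n/\log\log n)$ with $\rho=O((\log\log n)^2)$. A recent preprint [15] proves Walczak's conjecture that $\chi_f$ is unbounded when $\rho\le2+\epsilon$. Together with [7, Lemma 4.2], this already implies that the three gaps in Theorem 1.1 are unbounded. To our knowledge, no bound of the form $(\log n)^{\Omega(1)}$ was known for $\rho$ near two. An $\epsilon$-bipartite graph has $\rho\le2/(1-\epsilon)$, so Theorem 1.2 gives the optimal exponent in that regime.

We do not know whether the factor $2^{O(\sqrt{\log\log n})}$ or the quadratic dependence on $\epsilon$ is necessary. We also leave open whether the hardness can be raised to $(\log n)^{2-\eta}$ under (A).

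## 2 The Construction

We convert an arbitrary weighted graph into an $\epsilon$-bipartite one, approximately preserving a power of its optimum.

**Theorem 2.1** *Let $T$ be an $N$-vertex graph with weights $w$ and a given proper $q$-coloring, where $2\le q\le N$. Let $s\ge1$ be an integer and $0<\epsilon\le1/4$. There is an $\epsilon$-bipartite graph $G$ with weights $w'$ such that*

- *$w'(V(G))=w(V(T))^s$ and $\alpha(T,w)^s\le\alpha(G,w')\le2^s\alpha(T,w)^s$;*
- *$\log|V(G)|=O\big(\epsilon^{-2}q^2s^4(2q)^s\log N\big)$.*

*A randomized algorithm produces such a graph with probability at least $0.9$, in time polynomial in $|V(G)|$ and the input size.*

The graph has levels of rapidly increasing sizes, joined by sparse random edges. This idea goes back to Pyber, Rödl and Szemerédi [12] and underlies [5,13]. In an unweighted subgraph, the levels below some level $j$ can be discarded cheaply. Under the doubly exponential growth used in [5,13] to bound the Hall ratio, the higher levels then span few edges. We need essentially singly exponential growth, which gives sparsity only for some of the edges. We therefore add parity labels that force all the other edges to cross a common family of cuts. Each of the remaining edges crosses most of these cuts, because its ends carry nearly antipodal points of a hypercube, as in the vertex cover examples of [8].

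**Levels and Labels:** We may scale $w$ so that $\alpha(T,w)=1$. Every color class of $T$ then has weight at most one. Set
$$h=q^s,\qquad \gamma=\frac{\epsilon}{40qs},\qquad \delta=\frac1{2h^2},\qquad D=\frac3{\delta^2},\qquad m=\Big\lceil\frac{2\ln(1/\delta)}{\gamma^2}\Big\rceil .$$
Let $K$ be the least power of two with $K\ge12N^{4s}2^{m(s+1)}/\epsilon$. Since $h\le N^s$, we have $D\le K$.

The *levels* are the integers $0,\dots,h-1$. We write a level $k$ in base $q$ as $k_1\dots k_s$, with the most significant digit first. For $0\le t\le s$, a *$t$-block* is a maximal set of levels sharing their first $t$ digits. It is an interval of length $q^{s-t}$, and its least element is its *start*. Define
$$R_t=K^{8(2q)^{s-t}},\qquad F_k=K^{8h}\prod_{t=1}^sR_t^{k_t}.$$
Summing a geometric series gives $\prod_{u>t}R_u^{q-1}\le R_t^{1/2}$. Hence $F_k$ increases with $k$. Moreover, if $b$ is the start of a $t$-block with $t\ge1$, then
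$$F_j\le R_t^{-1/2}F_b\ \text{ for } j<b,\qquad F_k\le R_t^{q}F_b\ \text{ for } k \text{ in the } (t-1)\text{-block of } b. \tag{1}$$
The first inequality uses that $j$ and $b$ differ within their first $t$ digits.

A *word* is a sequence $\tau\in V(T)^s$, and its weight is $w(\tau)=\prod_tw(\tau_t)$. With the colors named $0,\dots,q-1$, the *level* of $\tau$ is the number whose digits are the colors of its letters. Two distinct words are *adjacent* if their letters at the first position $t$ where they differ are adjacent in $T$. Their levels $i<k$ then also first differ in digit $t$. We call $t$ the *depth* of the pair. Its *pivot* is the start $b$ of the $t$-block containing the lower level $i$. Note that $b\le i$.

Let $X=\mathbb F_2^m$, with all-ones vector $\mathbf 1$. A *label* of level $k$ is a triple $(\tau,z,y)$, where $\tau$ is a word of level $k$, $z\in X$, and $y=(y_0,\dots,y_k)\in X^{k+1}$. Labels $(\tau,z,y)$ and $(\tau',z',y')$ of levels $i<k$ are *adjacent* if $\tau,\tau'$ are adjacent, say with pivot $b$, and

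(i) $y'_a=y_a$ for all $a\le i$ with $a\ne b$;

(ii) $z'+y'_b=z+y_b+\mathbf 1$;

(iii) $z$ and $z'$ agree in at most $\gamma m$ coordinates.

**The Random Graph:** Replace each label of level $k$ by a *fiber* of $F_k$ vertices. For adjacent labels of levels $i<k$, join each pair of vertices from their two fibers independently with probability $D/F_i$. This defines $G$. Vertices inherit their word and level, and edges inherit their depth and pivot. Obtain $w'$ by spreading $w(\tau)$ evenly over the vertices with word $\tau$.

The total weight is $w(V(T))^s$. If $I$ is independent in $T$, then the vertices with words in $I^s$ are independent in $G$, so $\alpha(G,w')\ge\alpha(T,w)^s$. There are at most $N^s2^{m(h+1)}\le K^{h+2}$ labels, and each fiber has at most $K^{8h}R_1^q$ vertices. Thus $\log|V(G)|=O((2q)^s\log K)$, and $\log K=O(\epsilon^{-2}q^2s^4\log N)$. This is the claimed size.

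We next describe how $G$ splits when its low levels are removed. For a level $j$, let $I_j$ consist of the levels $a\le j$ that are not the start of any $t$-block containing $j$, for $1\le t\le s$. Partition the vertices of level at least $j$ into *$j$-classes* according to $(y_a)_{a\in I_j}$.

No edge joins two different $j$-classes. Indeed, consider an edge between levels $i<k$ with $j\le i$ and with pivot $b$. Its ends have the same $y_a$ for all $a\le j$ other than $b$. If $b\le j$, then $b\le j\le i$, so $j$ lies in the block that defines the pivot, and $b\notin I_j$.

A $j$-class has at most $N^s2^{m(1+s+k-j)}$ labels of level $k$. It therefore has at most
$$\frac{\epsilon}{h}\,K^{1+k-j}F_k \tag{2}$$
vertices of level $k$.

Let $b$ be the start of a $t$-block, with $t\ge1$. A *$(t,b)$-tail* consists of the vertices of one $b$-class whose levels lie in the $(t-1)$-block of $b$. These levels satisfy $1+k-b\le q^{s-t+1}$, so $K^{1+k-b}\le R_t^q$. By (1) and (2), a tail has at most $R_t^{2q}F_b$ vertices.

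**Lemma 2.2** *With probability at least $0.9$, both of the following hold.*

- *(Expansion) For any two adjacent labels, any two subsets of density more than $\delta$ in their respective fibers are joined by an edge.*
- *(Sparsity) Every set of $r\le R_t^{-1/4}F_b$ vertices in a $(t,b)$-tail spans at most $20qr$ edges.*

**Proof.** For one pair of adjacent labels of levels $i<k$, expansion fails with probability at most
$$2^{F_i+F_k}e^{-\delta^2DF_k}\le4^{F_k}e^{-3F_k}\le e^{-F_k}\le K^{-8h}.$$
There are at most $K^{2h+4}$ pairs of labels.

For sparsity, fix a tail and a size $r\ge1$, and put $\theta=r/F_b\le R_t^{-1/4}$. Then $R_t\le\theta^{-4}$ and $D\le K\le\theta^{-1/2}$. Each edge in the tail has probability at most $D/F_b$. The probability that some $r$ vertices span at least $20qr$ edges is therefore at most
$$\Big(\frac{eR_t^{2q}F_b}{r}\Big)^r\binom{r^2}{20qr}\Big(\frac D{F_b}\Big)^{20qr}\le\big(e\,\theta^{-8q-1}(D\theta)^{20q}\big)^r\le\big(e\,\theta^{2q-1}\big)^r\le\theta^{2r}\le F_b^{-2}.$$
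The last step holds because $(r/F_b)^r$ decreases for $1\le r\le F_b/e$. Summing over $r$ gives at most $1/F_b\le K^{-8h}$. There are at most $2h\cdot2^{mh}\le K^{h+1}$ tails. Since $h\ge2$, the total failure probability is at most $(K^{2h+4}+K^{h+1})K^{-8h}<0.1$. $\square$

From now on, fix an outcome with both properties.

**Sparsity $\Longrightarrow$ Nearly Bipartite:** Let $S\subseteq V(G)$. We delete vertices from $G[S]$ in two phases.

In the first phase, suppose some connected component $C$ has fewer than $\frac{\epsilon}{2h}|C|$ vertices on its lowest level. Delete those vertices, charge $\frac{\epsilon}{2h}$ to every vertex of $C$, and repeat. After each charge, a vertex is either deleted or lies in a component whose lowest level is higher than before. So each vertex is charged at most $h$ times, and this phase deletes at most $\epsilon|S|/2$ vertices.

Now let $C$ be a remaining component, with lowest level $j$. It lies in one $j$-class, so (2) gives $|C|\le2KF_j$. We have $2K\le R_t^{1/4}$ for every $t$. By (1),
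$$|C|\le R_t^{-1/4}F_b\quad\text{whenever } b>j \text{ is the start of a } t\text{-block}. \tag{3}$$

Call an edge of $C$ *loose* if its pivot exceeds $j$. We claim that there are at most $20qs|C|$ loose edges. Fix a depth $t$ and a $(t-1)$-block $B$, and consider the loose edges of depth $t$ whose ends have levels in $B$. If there are any, let $b$ be the least level in $B$ that exceeds $j$ and starts a $t$-block. Both ends of each such edge have level at least $b$, so the edge lies within a $(t,b)$-tail. These tails are disjoint, and by (3) sparsity applies to the intersection of $C$ with each of them. The number of edges considered is thus at most $20q$ times the number of vertices of $C$ with level in $B$. Summing over $B$ and $t$ proves the claim.

Choose $c\in\{1,\dots,m\}$ uniformly at random. Color each vertex of $C$ by coordinate $c$ of the vector
$$z+y_0+y_1+\dots+y_j$$
computed from its label. If an edge has pivot at most $j$, then by (i) and (ii) the vectors at its ends differ by $\mathbf 1$, so it is properly colored. The ends of a loose edge have the same $y_0,\dots,y_j$, so by (iii) it is monochromatic with probability at most $\gamma$. Some $c$ therefore leaves at most $20qs\gamma|C|=\epsilon|C|/2$ monochromatic edges.

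In the second phase, we delete one end of each such edge, in every component. What remains is bipartite. Hence $G$ is $\epsilon$-bipartite.

**Expansion $\Longrightarrow$ Small Independent Sets:** It remains to show $\alpha(G,w')\le2^s$. We first treat a model without the coordinate $z$, using a stopping time argument. Let $y=(y_0,\dots,y_{h-1})$ be uniform in $X^h$. Let $e_b\in X^h$ have $\mathbf 1$ in position $b$ and zero elsewhere.

**Lemma 2.3** *For every word $\tau$, let $A_\tau\subseteq X^h$ be an event that depends only on the positions up to the level of $\tau$. Suppose that whenever $\tau,\tau'$ are adjacent with pivot $b$, and $\tau$ has the lower level, no $y$ satisfies both $y\in A_\tau$ and $y+e_b\in A_{\tau'}$. Then*
$$\sum_\tau w(\tau)\Pr[A_\tau]\le2^{s-1}.$$

**Proof.** Let $\sigma\in V(T)^t$ be a prefix, with $0\le t\le s$. Its colors specify a $t$-block, whose start we denote by $b(\sigma)$. With $\tau$ ranging over the words that extend $\sigma$, define
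$$f_\sigma=\sum_\tau w(\tau_{t+1})\cdots w(\tau_s)\,\mathbb 1_{A_\tau},\qquad U_\sigma=\bigcup_\tau A_\tau .$$
If $t<s$, let $b_0<\dots<b_{q-1}$ be the starts of the $(t+1)$-blocks inside this block. For a color $c$, let $g_{\sigma,c}=\sum_v w(v)f_{\sigma v}$, summed over the vertices $v$ of color at least $c$. We set $g_{\sigma,q}=0$. We prove the following by downward induction on $t$:
$$\mathbb E[f_\sigma\mid y_{<b(\sigma)}]\le2^{s-t}\Pr[U_\sigma\mid y_{<b(\sigma)}], \tag{4}$$
$$\mathbb E[g_{\sigma,c}\mid y_{<b_c}]\le2^{s-t-1}\qquad(t<s,\ 0\le c<q). \tag{5}$$
The lemma is (5) for the empty prefix and $c=0$. For $t=s$, (4) is an equality. Let $t<s$.

We first prove (5). For $d\ge c$ put $y^{(d)}=y+\sum_{c\le a<d}e_{b_a}$. Let $I(y)$ consist of the vertices $v$ of $T$ whose color $d$ satisfies $d\ge c$ and $y^{(d)}\in U_{\sigma v}$.

The set $I(y)$ is independent. Otherwise it contains adjacent vertices $v,v'$ of colors $d<d'$. Then $y^{(d)}\in A_\tau$ and $y^{(d')}\in A_{\tau'}$ for some words $\tau,\tau'$ extending $\sigma v,\sigma v'$. These words are adjacent with pivot $b_d$. The point $y^{(d')}+e_{b_d}$ agrees with $y^{(d)}$ in all positions below $b_{d+1}$, so it lies in $A_\tau$. Adding $e_{b_d}$ to it gives a point of $A_{\tau'}$, contrary to the hypothesis.

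Given $y_{<b_c}$, each $y^{(d)}$ has the same distribution as $y$. Hence, summing over $v$ of color at least $c$,
$$\sum_vw(v)\Pr[U_{\sigma v}\mid y_{<b_c}]=\mathbb E[w(I(y))\mid y_{<b_c}]\le1.$$
Since $b(\sigma v)\ge b_c$ for these $v$, averaging (4) for the prefixes $\sigma v$ now gives (5).

We turn to (4). On $U_\sigma$, let $\kappa$ be the least level of a word $\tau$ that extends $\sigma$ and has $y\in A_\tau$. The event $\kappa=i$ depends only on $y_{\le i}$. Fix a value of $y_{\le i}$ in this event, and split $f_\sigma$ according to the level of $\tau$.

Levels below $i$ contribute zero. Level $i$ contributes at most one, because the color of each letter is prescribed and each color class has weight at most one. The levels above $i$ that first differ from $i$ in digit $u$, where $t<u\le s$, contribute
$$\sum_{\sigma'}w(\sigma'_{t+1})\cdots w(\sigma'_{u-1})\;g_{\sigma',\,i_u+1}.$$
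Here $\sigma'$ ranges over the extensions of $\sigma$ of length $u-1$ with colors $i_1,\dots,i_{u-1}$. The coefficients again sum to at most one. If $i_u=q-1$, the contribution is zero. Otherwise, the $u$-block following that of $i$ starts after $i$, so (5) gives $\mathbb E[g_{\sigma',i_u+1}\mid y_{\le i}]\le2^{s-u}$. On the event $\kappa=i$ we conclude that
$$\mathbb E[f_\sigma\mid y_{\le i}]\le1+\sum_{u=t+1}^s2^{s-u}=2^{s-t}.$$
Finally, $f_\sigma$ vanishes outside $U_\sigma$, and $\kappa\ge b(\sigma)$ on $U_\sigma$. Averaging and summing over $i$ gives (4). $\square$

To pass from $G$ to this model we use concentration on the hypercube.

**Theorem 2.4** *[11] If $A,B\subseteq\mathbb F_2^m$ both have density more than $e^{-\gamma^2m/2}$, then some point of $A$ is within Hamming distance $\gamma m$ of some point of $B$.*

This is the bounded differences inequality applied to the distance from $A$. The mean of that distance is below $\gamma m/2$, and it exceeds its mean by $\gamma m/2$ with probability at most $e^{-\gamma^2m/2}$. Applying the theorem to $A$ and $B+\mathbf 1$, we see that any two subsets of $X$ of density more than $\delta$ contain a pair satisfying (iii).

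Let $J$ be an independent set of $G$. Call a label *occupied* if $J$ contains more than a $\delta$ fraction of its fiber. By expansion, no two occupied labels are adjacent.

For a label of level $k$ and an index $b\le k$, its *$b$-line* consists of the $|X|$ labels obtained by adding the same vector to both $z$ and $y_b$. Call an occupied label *good* if, for every $b\le k$, more than a $\delta$ fraction of its $b$-line is occupied.

The part of $J$ in unoccupied fibers weighs at most $\delta w'(V(G))$. For each $b$, the $b$-lines partition the labels of level at least $b$, and the fibers on one line have equal weights. So the occupied fibers that fail the test for $b$ also weigh at most $\delta w'(V(G))$. As $w'(V(G))\le q^s=h$, the part of $J$ outside good fibers weighs at most $(h+1)\delta h\le1$.

Fix $z\in X$. For a word $\tau$ of level $k$, let $A_\tau$ be the set of $y\in X^h$ for which $(\tau,z,y_{\le k})$ is good. We check the hypothesis of Lemma 2.3. Suppose that $y\in A_\tau$ and $y+e_b\in A_{\tau'}$, with $\tau,\tau',b$ as in that lemma. The two corresponding labels satisfy (i) and (ii), and so does every pair of labels taken from their respective $b$-lines. Each line is parametrized by its $z$-coordinate, and its occupied part has density more than $\delta$. Hence some occupied pair also satisfies (iii). These two labels are adjacent, a contradiction.

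Lemma 2.3 therefore applies for every $z$. Averaging over $z$ shows that the good fibers have total weight at most $2^{s-1}$. Thus $w'(J)\le2^{s-1}+1\le2^s$, and Theorem 2.1 is proved.

## 3 The Consequences

**Construction $\Longrightarrow$ Large $\chi_f$:** We prove Theorem 1.2. Apply Theorem 2.1 to the complete graph on $q=2^s$ vertices with unit weights. For an absolute constant $C_1\ge1$ we get
$$\chi_f(G)\ge\frac{q^s}{2^s}=2^{s^2-s},\qquad\log|V(G)|\le C_1\epsilon^{-2}2^{s^2+4s}.$$
Take the largest $s\ge1$ for which the last expression is at most $\log n$. If there is none, then $\epsilon^2\log n=O(1)$ and the theorem is trivial. Otherwise $s\le\sqrt{\log\log n}$, and maximality gives $\epsilon^2\log n<C_12^{s^2+6s+5}$. Hence $\chi_f(G)\ge\epsilon^2\log n/(C_12^{7s+5})$, as required.

**Nearly Perfect $\Longrightarrow$ Polylogarithmic Gap:** We prove the upper bounds of Theorem 1.1. Scaling the weights so that $\alpha(G,w)\le1$ gives the formula [6]
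$$\mathsf{gap}(G)=\max\sum_vx_vw(v), \tag{6}$$
where $x\ge0$ sums to at most one on each clique, and $w\ge0$ sums to at most one on each independent set.

Fix such $x$ and $w$. For $a,b\in[0,1]$, let $H_{a,b}$ be induced by the vertices with $x_v\ge a$ and $w(v)\ge b$. Then $\omega(H_{a,b})\le1/a$ and $\alpha(H_{a,b})\le1/b$. Under (A),
$$\sum_vx_vw(v)=\int_0^1\!\!\int_0^1|V(H_{a,b})|\,da\,db\le\int_0^1\!\!\int_0^1\min\Big\{n,\frac{1+\epsilon}{ab}\Big\}\,da\,db\le2+(1+\epsilon)\ln^2n.$$
Under (B), we have $w(V(H_{a,0}))\le\chi(H_{a,0})\le\min\{n,(1+\epsilon)/a\}$. Integrating over $a$ bounds the gap by $1+(1+\epsilon)\ln n$. Under (C), we have $x(V(H_{0,b}))\le\mathsf{LP}(H_{0,b},\mathbf 1)\le\min\{n,(1+\epsilon)/b\}$. Integrating over $b$ gives the same bound.

**Large $\chi_f$ $\Longrightarrow$ Large Gap:** We prove the lower bounds of Theorem 1.1. Put $\beta=\min\{\epsilon/15,1/4\}$. Let $G$ be a $\beta$-bipartite graph on at most $\sqrt n$ vertices given by Theorem 1.2. It is triangle-free, so $x\equiv1/2$ is feasible for (LP). Formula (6) is invariant under complementation, and therefore
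$$\mathsf{gap}(\overline G)=\mathsf{gap}(G)\ge\frac{\chi_f(G)}2\ge\frac{\log n}{2^{O(\sqrt{\log\log n})}}.$$

Let $H$ be an induced subgraph of $G$. Choose $Z$ with $|Z|\le\beta|V(H)|$ and $H-Z$ bipartite. Since $\alpha(H)\ge(1-\beta)|V(H)|/2$, we have
$$|Z|\le3\beta\,\alpha(H). \tag{7}$$
By Kőnig's theorem, $H-Z$ can be covered by $\alpha(H-Z)$ cliques. So $H$ can be covered by at most $(1+3\beta)\alpha(H)$ cliques. It follows that all induced subgraphs of $G$ satisfy (C), and all induced subgraphs of $\overline G$ satisfy (B), with $3\beta$ in place of $\epsilon$. This settles cases (B) and (C).

For (A), let $P$ be the lexicographic product obtained by substituting a copy of $\overline G$ for each vertex of $G$. It has at most $n$ vertices. A clique of $P$ projects to a clique of $G$ and meets each copy in a clique, and the same holds for independent sets. Multiplying optimal pairs in (6) for $G$ and $\overline G$ thus gives
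$$\mathsf{gap}(P)\ge\mathsf{gap}(G)\,\mathsf{gap}(\overline G)\ge\frac{\log^2n}{2^{O(\sqrt{\log\log n})}}.$$

It remains to verify (A) for a nonempty induced subgraph $H$ of $P$. Let $U\subseteq V(G)$ index the copies that $H$ meets, and let $H_u$ be its part in copy $u$. Put
$$a_u=\alpha(H_u),\qquad x_u=\frac{\omega(H_u)}{\omega(H)}.$$
Since $G$ is triangle-free, $a_u\in\{1,2\}$. Also $\alpha(H)=\alpha(G[U],a)\ge\alpha(G[U])$, and $x$ satisfies the clique constraints of $G[U]$.

Choose $Z\subseteq U$ as in (7) for $G[U]$. Since (LP) is exact on bipartite graphs,
$$\sum_{u\in U}a_ux_u\le\alpha(G[U\setminus Z],a)+2|Z|\le(1+6\beta)\alpha(H).$$
Each $H_u$ is an induced subgraph of $\overline G$, so $|V(H_u)|\le a_u\chi(H_u)\le(1+3\beta)a_u\omega(H_u)$. Summing over $u$ yields
$$|V(H)|\le(1+3\beta)(1+6\beta)\,\alpha(H)\omega(H)\le(1+\epsilon)\,\alpha(H)\omega(H).$$
Theorem 1.1 follows.

**Construction $\Longrightarrow$ Hardness:** We prove Theorem 1.3. An $\epsilon$-bipartite graph is triangle-free, so (LP) has polynomial size. We showed above that its induced subgraphs satisfy (C) with $3\epsilon$ in place of $\epsilon$, and that this bounds the weighted gap by $O(\log n)$. This proves the first item. For the second, we start from graphs of bounded degree.

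**Theorem 3.1** *[14] For every $\zeta>0$ and every sufficiently large constant $\Delta$, estimating $\alpha(T)$ within a factor $\Delta^{1-\zeta}$ on graphs $T$ of maximum degree $\Delta$ is NP-hard under randomized reductions.*

Suppose that a polynomial-time algorithm estimates the weighted optimum of $n$-vertex $\epsilon$-bipartite graphs within $(\log n)^{1-\eta}$. Let $T$ have $N$ vertices and maximum degree $\Delta$, where $\Delta$ is a large constant. Color $T$ greedily with $q=\Delta+1$ colors, and apply Theorem 2.1 with unit weights and $s=\lceil\log\log N\rceil$. Since $\log N\le2^s$, the resulting graph has $\log n\le(5q)^s$ for large $N$. In particular, $n=2^{\mathrm{polylog}\,N}$.

With probability at least $0.9$, running the algorithm on this graph estimates $\alpha(T)^s$ within a factor $2^s(5q)^{(1-\eta)s}$. Taking the $s$-th root estimates $\alpha(T)$ within
$$2(5q)^{1-\eta}<\Delta^{1-\eta/2},$$
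provided $\Delta$ is large enough. By Theorem 3.1, $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}\,n})$.

If the algorithm achieves a constant factor $C$, take $s=1$ instead. Then $n$ is polynomial in $N$, and we estimate $\alpha(T)$ within $2C$ in randomized polynomial time. For large $\Delta$ this gives $\mathrm{NP}\subseteq\mathrm{BPP}$, which completes the proof of Theorem 1.3.
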